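# The Price of Blindness in Classification under Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative classifier handles missing features by marginalization, and if its model is correct, this is optimal under every missing-at-random (MAR) mechanism. We ask whether the same guarantee can be learned from weaker, discriminative assumptions. The learner sees complete examples with $N$ features and a binary label, and must reach a small excess error $\epsilon$ under an unknown test-time MAR mechanism. If the joint distribution is one of $2^d$ candidates, the worst-case sample complexity is the classical $\Theta(d/\epsilon^2)$. We prove that, in the worst case over classes and finite alphabets, it grows by a factor of $\Theta(2^N/\sqrt N)$ if only the posterior is confined to $2^d$ candidates, and by $\Theta(4^N)$ if only the optimal predictor is. Neither factor arises when the mechanism is known or is independent of the data. The obstruction persists within discrete Tensorial Mixture Models. For sufficiently large architectures with at least as many components as channels and at most $4^{(1-\delta)N}$ parameters, narrowing the optimal predictor down to two candidates may save only a logarithmic factor over estimating the entire density.

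## 1 Introduction

A familiar principle of statistical learning advises against estimating a density when only a classifier is needed [18]. Missing data is often presented as an exception. Sharir, Tamari, Cohen and Shashua [17] introduced Tensorial Mixture Models (TMMs) with this exception in mind. They considered the *blind* setting, in which training examples are complete and the process that hides test features is unknown. They showed that marginalization is optimal under every MAR mechanism, provided the generative model is correct, and demonstrated experimentally that discriminative networks transfer poorly between mechanisms.

It is natural to try to strengthen this guarantee. A correct model of the joint distribution is a demanding assumption, and the predictor derived from it may be far simpler than the distribution. Would a correct model of the posteriors be enough, or even of the predictor alone? With unlimited data it would [12, 21]. With finite data, for the classical learning problem, the cost is governed by the number of candidate predictors, however complicated the distribution is.

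We determine how far the generative assumption can be relaxed in the blind setting. The table lists the worst-case number of examples needed for excess error $\epsilon$, over all classes on all finite alphabets.

| Known up to $2^d$ candidates | Known MAR, or unknown and independent of the data | Unknown MAR |
|---|---|---|
| Joint distribution | $O(d/\epsilon^2)$ | $\Theta(d/\epsilon^2)$ |
| Posterior, under all masks | $O(d/\epsilon^2)$ | $\Theta\big(\binom{N}{\lfloor N/2\rfloor}\,d/\epsilon^2\big)$ |
| Optimal predictor, under all masks | $O(d/\epsilon^2)$ | $\Theta(4^N d/\epsilon^2)$ |

The two exponential entries are new, and they hold already for two candidates. The remaining entries follow from standard arguments.

Two further results bring the phenomenon closer to the models in use. First, the data may come from a TMM, with the optimal predictor known up to a single bit, and that bit may still cost nearly as many examples as the whole TMM. Second, for $\epsilon$ of order $1/N$ and large alphabets, order $4^N$ examples may be needed even when the two candidates are naive Bayes rules that differ only in their intercept.

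## 2 Blind Classification under Missing Data

Let $P$ be the distribution of an instance $X\in\Omega^N$ and a label $Y\in\{\pm1\}$, where $\Omega$ is finite. A *mask* $m\subseteq[N]$ is the set of observed positions. We write $x_m$ for the resulting *partial instance*, which records $m$ as well as the observed values.

A mechanism $Q(m|x)$ is *MAR* [14] if, on all of $\Omega^N$, it is a function of $x_m$. We then denote it by $Q(x_m)$. It is *MCAR* (missing completely at random) if it does not depend on $x$. A particularly simple MAR mechanism always observes certain positions and chooses the mask as a deterministic function of their values. We call this a *context mechanism*. An example is a physician who orders tests according to the presenting symptoms.

Define the signed mass and the posterior of a partial instance by
$$f_P(x_m)=\mathbb E\big[Y\,1_{X_m=x_m}\big],\qquad \eta_P(x_m)=\mathbb E[Y\mid X_m=x_m].$$
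A predictor $h$ maps partial instances to labels. It is a *marginalized Bayes predictor* of $P$ if $h\cdot f_P\ge0$ on all partial instances. Under a MAR mechanism, the partial instance $x_m$ contributes $\frac12Q(x_m)\big(P(X_m{=}x_m)-h(x_m)f_P(x_m)\big)$ to the 0-1 loss. Marginalized Bayes predictors are therefore optimal, which is corollary 1 of [17], and the excess error of any $h$ is
$$\mathrm{Reg}_{P,Q}(h)=\sum_{m,\,x_m}Q(x_m)\,|f_P(x_m)|\;1_{h(x_m)f_P(x_m)<0}.\tag{1}$$

**Definition 1.** The *blind sample complexity* $n_\epsilon(\mathcal P)$ of a class $\mathcal P$ is the least $n$ for which some learner has the following property. For every $P\in\mathcal P$ and every MAR mechanism $Q$, given $n$ complete i.i.d. examples from $P$, it returns $h$ with $\mathrm{Reg}_{P,Q}(h)\le\epsilon$ with probability at least $9/10$.

The learner knows $\mathcal P$ but not $Q$. It may be randomized, has unlimited computation, and may return any predictor. The mechanism may depend on $P$, but not on the training set.

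Before turning to lower bounds, we record two settings in which a short list of predictors is enough. All proofs are given in the appendices.

**Claim 1.** *Let $d\ge1$, and suppose every $P\in\mathcal P$ has a marginalized Bayes predictor in a fixed set of $2^d$ predictors. Then $O(d/\epsilon^2)$ examples suffice for excess error $\epsilon$ with probability $9/10$ if either (i) the mechanism is MAR and known, or (ii) it is MCAR and unknown.*

## 3 The Price of Blindness

The same predictor is optimal under MCAR and under MAR. In this section we show that the costs of learning it in the two settings can differ exponentially.

### 3.1 Joint Distributions, Posteriors and Predictors

**Theorem 1.** *Let $N\ge2$ and $d\ge1$ be integers, and let $0<\epsilon\le1/720$. Up to absolute constant factors, the largest value of $n_\epsilon(\mathcal P)$, over all finite alphabets, is:*

*(a) $d/\epsilon^2$, among classes with at most $2^d$ distributions;*

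*(b) $\binom N{\lfloor N/2\rfloor}\,d/\epsilon^2$, among classes for which there are $2^d$ functions on partial instances such that every $\eta_P$ agrees with one of them wherever it is defined;*

*(c) $4^Nd/\epsilon^2$, among classes for which there are $2^d$ predictors that include a marginalized Bayes predictor of every $P$.*

*The lower bounds hold even if only context mechanisms are allowed.*

The upper bound in (c) comes from training on uniformly random masks until the error is so small that no mechanism can amplify it beyond $\epsilon$. The theorem shows that this crude method is optimal in the worst case. In (b), the relevant quantity is the number of chains needed to cover the lattice of masks, because an entire chain can be controlled at the cost of one mask.

The lower bounds combine three ingredients. Each value of an always-observed context has its own informative mask, which the mechanism knows and the learner does not. A *decoy*, spread over all possible masks, cancels this signal on average over contexts. The decoy would change the optimal predictor on the other masks, so a *repair* term is added to restore it. One exponentially small repair term serves all masks at once, and it is the only evidence the learner can use.

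### 3.2 Tensorial Mixture Models

The distributions behind theorem 1 use alphabets that grow with the sample size. We now show that the obstruction appears within TMMs, including those of polynomial size.

For $N$ a power of two, let $\mathrm{TMM}(N,M,r)$ be the following class. The features $X_i\in[M]$ are the leaves of a complete binary tree, each internal node holds a latent variable in $[r]$, and $Y$ is the parent of the root. The label has an arbitrary prior, and every other variable is drawn from an arbitrary kernel given its parent. This is the graphical form of the deep classifier of [17], with $r$ channels per layer, unshared weights, and $M$ mixing components that are point masses. For $M\ge r$ it has $\Theta(NrM)$ parameters.

**Theorem 2.** *For every $\delta\in(0,1)$ there are $c>0$ and $r_0$ with the following property. Let $N\ge r_0$ be a power of two, $M\ge r\ge r_0$, and $0<\epsilon\le1/720$. Then some $\mathcal P\subset\mathrm{TMM}(N,M,r)$ satisfies:*

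- *all its members have the same distribution of $X$ and the same Bayes classifier on complete instances;*
- *each member has one of two fixed predictors as a marginalized Bayes predictor;*
- *even if only context mechanisms are allowed,*
$$n_\epsilon(\mathcal P)\ \ge\ c\,\frac{\min\{NrM,\ 4^{(1-\delta)N}\}}{\epsilon^2}.$$

*Conversely, $O(NrM\log(N/\epsilon)/\epsilon^2)$ examples suffice to estimate any member of $\mathrm{TMM}(N,M,r)$ to $\ell_1$-error $\epsilon$ with probability $9/10$, and hence suffice for blind classification.*

By claim 1, this class needs only $O(1/\epsilon^2)$ examples when the mechanism is known or MCAR. Under an unknown MAR mechanism, as long as $NrM\le4^{(1-\delta)N}$, estimating the entire density and marginalizing is optimal up to a logarithmic factor. The base $4$ cannot be increased, by theorem 1(c).

### 3.3 Naive Bayes Predictors

The predictors used so far involve modular sums. At the price of a smaller $\epsilon$ and a more elaborate MAR mechanism, they can be replaced by the predictors of rank-1 TMMs, i.e. naive Bayes rules.

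**Theorem 3.** *Let $N\ge2$ and $0<\epsilon\le1/(120N)$. There are a finite alphabet $\Omega$, a function $\phi:\Omega\to\{-1,0,1\}$, and a class $\mathcal P$, each of whose members has one of*
$$h_\sigma(x_m)=\operatorname{sign}\Big(\frac\sigma2+\sum_{i\in m}\phi(x_i)\Big),\qquad\sigma\in\{\pm1\},$$
*as a marginalized Bayes predictor, such that $n_\epsilon(\mathcal P)\ge c\,4^N/(N\epsilon)^2$ for an absolute constant $c>0$.*

Here the naive Bayes *decisions* are correct under every mask, although the features are not conditionally independent.

## 4 Related Works

The closest work is [17], which supplies the setting and the optimality of marginalization. Its argument against discriminative methods consists of experiments and an example in which imputation is sub-optimal. Zhou et al. [21] and Rockenschaub et al. [12] show that the Bayes predictor is unchanged by ignorable shifts of the mechanism. The latter conclude that any consistent estimator of it is robust in the limit, and observe failures on finite samples. Our results quantify that gap for all learners. We are not aware of an earlier lower bound that isolates the cost of not knowing the test-time mechanism.

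Exponential costs appear elsewhere in the study of missing data, for different reasons. In Ayme et al. [1] they come from fitting a separate predictor to each pattern, with a single mechanism acting at training and test time. In [8] they come from erasures in the training data. In our setting the training data are complete, and there may be only two candidate predictors. Ng and Jordan [10] compare a particular generative learner with a particular discriminative one on complete data, whereas we compare assumptions, each used in the best possible way. The method behind claim 1(ii) is the familiar one of fitting a classifier for the mask at hand [15].

Several of our tools are borrowed. Hiding an arbitrary function behind a covariate that never repeats is an idea of Robins and Ritov [11]. We also use Assouad's method [20], Shamir's secret sharing [16], the tests of Le Cam and Birgé [2, 7], and minimum distance estimation [5, 19]. The proof of theorem 2 uses the second-moment method [6], in a manner similar to its use for spiked tensors [9]. The randomized packing of cells in theorem 3 produces a non-monotone MAR mechanism; see [13] for a discussion of such mechanisms.

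## 5 Summary

We have determined, up to constants, the worst-case cost of relaxing the generative assumption in blind classification. Retaining only the posteriors costs a factor of $2^N/\sqrt N$, and retaining only the predictor costs $4^N$. Within TMMs, in the range covered by theorem 2, almost complete knowledge of the predictor may bring almost no saving. These are worst-case statements, in which the mechanism is aligned with the data distribution. It remains open to remove the logarithmic gap in theorem 2, to obtain a matching bound when $r>M$, and to settle the naive Bayes case for constant $\epsilon$.

## A Proofs for the Upper Bounds

We first fix notation. Let $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This quantity is jointly convex, is subadditive over independent coordinates, and does not increase under coarsening. Total variation distance is at most $H$. Two $\pm1$ variables with means $s$ and $-s$ have $H^2=2(1-\sqrt{1-s^2})\le2s^2$.

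We rely on two published facts about distributions on a finite set.

- *Minimum distance estimation* [5, 19]. Given $J\ge2$ candidates and $n$ examples from $P$, one can select a candidate $\hat P$ such that $\mathbb E\|P-\hat P\|_1$ is at most three times the error of the best candidate, plus $O(\sqrt{\log J/n})$.
- *Testing convex sets* [2, 7]. If $\mathcal A,\mathcal B$ are convex and $H^2(P,P')\ge t$ for all $P\in\mathcal A$, $P'\in\mathcal B$, then some test on $n$ examples errs with probability at most $e^{-nt/2}$ under every member of either set.

**Proof of claim 1.** For (i), apply $Q$ to the training examples and minimize the empirical error over the $2^d$ predictors. By Hoeffding's inequality [3], the expected excess error is $O(\sqrt{d/n})$. For (ii), do this separately for each fixed mask. Under MCAR the excess error is a fixed convex combination of the per-mask excess errors, so its expectation obeys the same bound. Markov's inequality completes both cases. ∎

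**Proof of the upper bound in theorem 1(c).** By eq. 1, the excess error under any MAR mechanism is at most $2^N$ times that under a uniformly random mask. Apply claim 1(i) to the uniform mechanism, with accuracy $2^{-N}\epsilon$. ∎

**Proof of the upper bounds in theorems 1(a) and 2.** Let $h$ be a marginalized Bayes predictor of $\hat P$. Wherever $hf_P<0$ we have $|f_P|\le|f_P-f_{\hat P}|$. Since $\sum_mQ(x_m)=1$ for every $x$, eq. 1 gives $\mathrm{Reg}_{P,Q}(h)\le\|P-\hat P\|_1$. Minimum distance estimation now proves the bound in theorem 1(a).

A TMM has $2N$ variables, so changing each of its probability vectors by at most $\zeta$ in $\ell_1$ changes the joint law by at most $2N\zeta$. The simplex in $\mathbb R^j$ has a $\zeta$-net of size $(3/\zeta)^j$. Taking $\zeta$ to be a small multiple of $\epsilon/N$ gives $\log J=O(NrM\log(N/\epsilon))$, as required. ∎

For theorem 1(b), let $W=\binom N{\lfloor N/2\rfloor}$. For a candidate posterior $\eta$, with values in $[-1,1]$, let $\mathcal C_\eta$ be the set of all $P$ that satisfy $f_P(x_m)=\eta(x_m)P(X_m{=}x_m)$ on every partial instance. These constraints are linear, so $\mathcal C_\eta$ is convex. Put
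$$\Delta_{\eta,\eta'}(x)=\max_m|\eta(x_m)-\eta'(x_m)|.$$

**Lemma 1.** *If $P\in\mathcal C_\eta$ and $P'\in\mathcal C_{\eta'}$, then $\mathbb E_P\,\Delta_{\eta,\eta'}(X)\le4\sqrt W\,H(P,P')$.*

*Proof.* Fix $t>0$ and an increasing chain of masks. Consider the partial instances at which $|\eta-\eta'|\ge t$ for the first time along the chain. They define disjoint subsets of $\Omega^N$.

For one such subset $C$, write $\eta=\cos2a$ and $\eta'=\cos2a'$ with $a,a'\in[0,\pi/2]$. Then $(\sqrt{P(C,y)})_{y=\pm1}=\sqrt{P(C)}\,(\cos a,\sin a)$, and the corresponding vector for $P'$ is a multiple of $(\cos a',\sin a')$. Their squared distance is at least
$$P(C)\sin^2(a-a')\ \ge\ P(C)\,(\eta-\eta')^2/4\ \ge\ P(C)\,t^2/4.$$
Summing over $C$, the probability that $|\eta-\eta'|\ge t$ somewhere on the chain is at most $4H^2/t^2$.

The subsets of $[N]$ can be partitioned into $W$ chains [4]. Hence $P(\Delta_{\eta,\eta'}\ge t)\le\min\{1,4WH^2/t^2\}$, and integrating over $t$ proves the lemma. ∎

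**Proof of the upper bound in theorem 1(b).** Discard candidates whose set $\mathcal C_\eta$ is empty. For each ordered pair $(\eta,\eta')$, test
$$\mathcal A=\{P\in\mathcal C_\eta:\ \mathbb E_P\Delta_{\eta,\eta'}\ge\epsilon\}\quad\text{against}\quad\mathcal B=\mathcal C_{\eta'},$$
and eliminate $\eta'$ if the test chooses $\mathcal A$. Skip pairs for which $\mathcal A$ is empty. Both sets are convex, and by lemma 1 they are separated by $H^2\ge\epsilon^2/(16W)$.

Let $\eta^*$ be the true candidate. Except with probability $2^{d+1}e^{-n\epsilon^2/(32W)}$, the candidate $\eta^*$ survives, and every $\eta'$ with $\mathbb E_P\Delta_{\eta^*,\eta'}\ge\epsilon$ is eliminated. Predict with the sign of any survivor $\eta'$. Wherever this sign is wrong, $|\eta^*|\le|\eta^*-\eta'|$. The excess error under every MAR mechanism is thus at most $\mathbb E_P\Delta_{\eta^*,\eta'}<\epsilon$, and $n=O(Wd/\epsilon^2)$ suffices. ∎

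## B Proof for the Lower Bounds of Theorem 1

All our lower bounds draw $(P,Q)$ from a prior, and bound the excess error from below by a multiple of a variable $\ell\in[0,1]$. We then use the implication
$$\mathbb E\,\ell\ge0.24\quad\Longrightarrow\quad\Pr(\ell>1/10)>0.15.\tag{2}$$

### B.1 Hiding a Mask behind a Context

A *gadget* consists of a family $\mathcal T$ of $K$ masks on $b=N-1$ positions, and of distributions $G_{\sigma,T}$ of labeled instances on these positions, for $\sigma\in\{\pm1\}$ and $T\in\mathcal T$. Let $\bar G_\sigma$ be the average of $G_{\sigma,T}$ over $T$.

For a partial instance with mask $T$, set $\omega_T(x_T)=\min_\sigma|f_{G_{\sigma,T}}(x_T)|$ if the two signed masses have opposite signs, and $\omega_T(x_T)=0$ otherwise. The gadget has *gap* $g$ and *leakage* $\kappa$ if
$$\sum_{x_T}\omega_T(x_T)\ge g\ \text{ for every }T\in\mathcal T,\qquad H^2(\bar G_+,\bar G_-)\le\kappa.$$

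**Lemma 2.** *Suppose that in such a gadget the distribution $G_{\sigma,T}$, its posterior, or a marginalized Bayes predictor of it, depends only on $\sigma$. Then there is a class $\mathcal P$ of type (a), (b) or (c), respectively, with $n_{g/10}(\mathcal P)>d/(4\kappa)$. This holds already for context mechanisms.*

*Proof.* Let $X_1=(I,A,\xi)$ be uniform on $[d]\times[L]\times\{\pm1\}$. For $\boldsymbol\sigma\in\{\pm1\}^d$ and $\tau:[d]\times[L]\to\mathcal T$, define $P_{\boldsymbol\sigma,\tau}$ as follows. Draw the other positions and a label $Y'$ from $G_{\sigma_I,\tau(I,A)}$, and set $Y=\xi Y'$.

If $X_1$ is missing, the posterior is zero. Otherwise it is $\xi$ times the posterior of the gadget. The class of all $P_{\boldsymbol\sigma,\tau}$ therefore has the required type. Let $Q_\tau$ observe $X_1$ and the positions $\tau(I,A)$.

Given a predictor, draw a test context $X_1$, put $T=\tau(I,A)$, and draw $x_T$ with probability proportional to $\omega_T$. The prediction on this partial instance is optimal for exactly one value of $\sigma_I$, so it amounts to a guess of $\sigma_I$. Let $\ell$ be the probability that the guess is wrong. By eq. 1, $\mathrm{Reg}\ge g\ell$.

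Now let $n\le d/(4\kappa)$, and draw $\boldsymbol\sigma$ and $\tau$ uniformly. Take $L$ so large that the $n+1$ pairs $(I,A)$ in the training and test examples are distinct with probability at least $0.99$. Condition on contexts for which this holds. The corresponding values of $\tau$ are then independent and uniform. The only observations whose law depends on the bit being guessed are the $n_I$ training examples that share the test index $I$. After removing the signs $\xi$, these are i.i.d. from $\bar G_{\sigma_I}$.

The guess is therefore wrong with probability at least $\frac12(1-\sqrt{n_I\kappa})$. Since $\mathbb E\,n_I=n/d$,
$$\mathbb E\,\ell\ge\tfrac12\big(0.99-\sqrt{n\kappa/d}\big)\ge0.24.$$
By eq. 2, for some fixed $(\boldsymbol\sigma,\tau)$ the excess error exceeds $g/10$ with probability greater than $1/10$. ∎

Part (a) follows at once. Take $\mathcal T=\{\emptyset\}$, constant features, and a label with mean $10\sigma\epsilon$. This gadget has gap $10\epsilon$ and leakage $200\epsilon^2$.

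The next two gadgets use a pair of special symbols, called *flags*, which stand for the labels $+1$ and $-1$. Whenever a position holds a flag, that flag equals the label. A partial instance containing a flag thus has a posterior that depends on neither $\sigma$ nor $T$, and only flag-free partial instances need to be examined.

### B.2 A Gadget for Predictors

Define $\psi_\sigma:\mathbb Z_3\to[-4,4]$ by listing its values at $0,1,2$:
$$\psi_\sigma=(2\sigma,\ 3-\sigma,\ -3-\sigma),\qquad\text{so that}\qquad\psi_{-\sigma}+2\sigma=(0,\ 3+3\sigma,\ -3+3\sigma).\tag{3}$$
The function $\psi_\sigma$ has mean $0$ and mean square $8$. Both vectors in eq. 3 agree weakly in sign with $(\sigma,+1,-1)$.

Let $\mathcal T$ consist of all nonempty subsets of $[b]$, so that $K=2^b-1$. For $\psi:\mathbb Z_3\to[-1,1]$, define the distribution $\Pi_T[\psi]$ as follows. The positions in $T$ hold independent uniform elements of $\mathbb Z_3$, with sum $c_T$. The label has conditional mean $\psi(c_T)$. All other positions hold flags. With $\alpha=45\epsilon\le1/4$, let
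$$G_{\sigma,T}=\frac13\Big(\Pi_T[\alpha\psi_\sigma]+\frac1K\sum_{T'\in\mathcal T}\Pi_{T'}[\alpha\psi_{-\sigma}]+\Pi_{[b]}[2\sigma\alpha/K]\Big).$$
The three terms are the signal, the decoy and the repair.

Consider a flag-free $x_m$. It has probability zero under $\Pi_{T'}$ unless $m\subseteq T'$. If $m\subsetneq T'$, then $c_{T'}$ is uniform given $x_m$, so $\Pi_{T'}[\alpha\psi_{\pm}]$ contributes no signed mass. Hence, for $m\ne\emptyset$,
$$f(x_m)=\frac{\alpha}{3^{|m|+1}}\Big(1_{m=T}\,\psi_\sigma(c_m)+\frac{\psi_{-\sigma}(c_m)+2\sigma}K\Big),$$
while $f=2\sigma\alpha/(3K)$ for the empty mask. By eq. 3, predicting $\sigma,+1,-1$ when $c_m=0,1,2$, respectively, is optimal for every $T$.

The flag-free partial instances with $m=T$ and $c_T=0$ give the gap $2\alpha/9=10\epsilon$.

Finally, $\Pi_T[\psi]$ is affine in $\psi$, and $\psi_\sigma+\psi_{-\sigma}$ does not depend on $\sigma$. The averages $\bar G_\pm$ therefore differ only in the repair term. By convexity, the leakage is at most $\frac13\cdot2(2\alpha/K)^2\le3\alpha^2/K^2$. Since $K\ge2^N/4$, lemma 2 proves part (c). ∎

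### B.3 A Gadget for Posteriors

Recall Shamir's scheme [16] with threshold $k$. Let $Z$ be a uniform sign and $p>b$ an odd prime. The *shares* of $Z$ are the values at $1,\dots,b$ of a uniformly random polynomial over $\mathbb F_p$ with degree less than $k$ and constant term $Z$. Any $k$ shares determine $Z$, and fewer than $k$ are independent of it.

Let $\mathcal T$ consist of all subsets of size $k=\lceil b/2\rceil$, so that $K\ge\frac12\binom N{\lfloor N/2\rfloor}$. In the distribution $\Lambda_T[t]$, the positions in $T$ hold their shares, the label has mean $tZ$ given the polynomial, and all other positions hold flags. With $\alpha=30\epsilon\le1/3$, let
$$G_{\sigma,T}=\frac1{2+1/K}\Big(\Lambda_T[\sigma\alpha]+\frac1K\sum_{T'\in\mathcal T}\Lambda_{T'}[-\sigma\alpha]+\frac1K\Lambda_{[b]}[3\sigma\alpha]\Big).$$

The posterior of a flag-free $x_m$ is $0$ if $|m|<k$, and $3\sigma\alpha Z$ if $|m|>k$. If $|m|=k$, it equals
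$$\sigma\alpha Z\cdot\frac{1_{m=T}-1/K+3/K}{1_{m=T}+1/K+1/K}=\sigma\alpha Z.$$
In no case does it depend on $T$.

The flag-free partial instances with mask $T$ have total probability at least $1/3$, which gives the gap $\alpha/3=10\epsilon$. Once again $\bar G_\pm$ differ only in the last term, whose weight is at most $1/(2K)$. The leakage is thus at most $9\alpha^2/K$, and lemma 2 proves part (b). ∎

## C Proof for the Lower Bound on Tensorial Mixture Models

A TMM of moderate size cannot store the arbitrary function $\tau$ of lemma 2. We replace it by a product of small tables, and show that the product remains hidden until the sample size reaches the order of their total size divided by $\epsilon^2$.

### C.1 The Construction

Choose a power of two $s\ge4$, depending only on $\delta$, such that with
$$b=s-2,\qquad k=b/2,\qquad K_0=\tbinom bk$$
we have $K_0/2\ge2^{(1-\delta/2)s}$. Fix an odd prime $p>b$ and let $c_0=\max\{162,\ 2(3p)^bK_0^2\}$. We take $r_0\ge c_0$, and put
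$$B=N/s,\qquad r'=\lfloor r/c_0\rfloor,\qquad R=r'M,\qquad\alpha=15\epsilon\le1/48.$$

Divide the leaves into $B$ subtrees of size $s$, called *blocks*. Each block has two *context* positions, uniform on $[r']\times[M]$, and $b$ *data* positions. A data position holds a pair, made of a uniform element of $\mathbb Z_3$ and a share of a uniform sign $Z$. Such pairs fit in the alphabet, since $3p\le M$.

The sign $Z$ is common to all blocks. Each block shares it with threshold $k+1$, using its own polynomial. Apart from this, all choices are independent. This specifies the distribution of $X$. Denote all the context symbols together by $A$.

Let $\mathcal T$ be the family of sets that contain exactly $k$ data positions from each block, so that $K=|\mathcal T|=K_0^B$. For $T\in\mathcal T$, let $c_T$ be the sum of the $\mathbb Z_3$-entries in $T$, and let $\bar\psi_\sigma=K^{-1}\sum_T\psi_\sigma(c_T)$.

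A parameter $\theta$ consists of one table per block, mapping each of the block's $R$ contexts to a $k$-subset of its data positions. Let $\tau_\theta(A)\in\mathcal T$ be the union of the selected subsets. Define $P_{\sigma,\theta}$ by
$$\mathbb E[Y\mid X]=\frac Z2+\alpha\Big(\psi_\sigma(c_{\tau_\theta(A)})+\bar\psi_{-\sigma}+\frac{2\sigma}K\Big).\tag{4}$$
The second term has absolute value at most $9\alpha<1/2$. Thus eq. 4 defines a distribution, and its Bayes classifier on complete instances is $Z$. Let $\mathcal P$ be the class of all $P_{\sigma,\theta}$.

**Claim 2.** *$P_{\sigma,\theta}$ has a marginalized Bayes predictor that does not depend on $\theta$.*

*Proof.* Let $m'$ be the set of observed data positions. If it contains more than $k$ positions of some block, then $Z$ is determined, and predicting $Z$ is optimal.

Otherwise $Z$ has conditional mean zero, and $c_T$ is conditionally uniform for every $T\ne m'$ in $\mathcal T$. If $m'\notin\mathcal T$, the posterior is $2\sigma\alpha/K$ and we predict $\sigma$. If $m'\in\mathcal T$, the posterior is
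$$\alpha\Big(\pi\,\psi_\sigma(c_{m'})+\frac{\psi_{-\sigma}(c_{m'})+2\sigma}K\Big),$$
where $\pi\ge0$ is the probability that $\tau_\theta(A)=m'$ given the observed context symbols. By eq. 3, we may predict $\sigma,+1,-1$ when $c_{m'}=0,1,2$. ∎

**Claim 3.** *$P_{\sigma,\theta}\in\mathrm{TMM}(N,M,r)$.*

*Proof.* Draw an auxiliary $T'$ uniformly from $\mathcal T$, independently of $X$, and replace $\bar\psi_{-\sigma}$ in eq. 4 by $\psi_{-\sigma}(c_{T'})$. The law of $(X,Y)$ is unchanged.

For a node at or above the roots of the blocks, define its *summary* to be $Z$ together with two sums in $\mathbb Z_3$. These are the sums of the entries beneath the node that lie in $\tau_\theta(A)$ and in $T'$, respectively. We assign latent states as follows.

- A node above the blocks holds the summaries of both its children. This takes $162$ values.
- All internal nodes of a block hold the same state. It consists of $Z$, the block's data symbols, its first context symbol, and its parts of $\tau_\theta(A)$ and $T'$. This takes at most $c_0r'\le r$ values.

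The blocks are independent given $Z$, and $Y$ depends on the rest only through the summary of the root. Consequently, given the state of a node above the blocks, its two subtrees and the remaining variables are mutually independent.

Within a block, the state determines every leaf except the second context symbol. Given the state, that symbol is uniform among the values consistent with the table, independently of everything else. The variables therefore form a latent tree of the required kind. ∎

### C.2 The Hidden Bit Cannot Be Detected

Draw $\sigma$ and all table entries uniformly and independently. Define
$$\lambda=288\,n\alpha^2,\qquad u=\frac1{K_0}+\frac1R,\qquad\beta=Bu^{B-1},\qquad\gamma=\frac1{200}.$$
Since $R\ge c_0$, we have $u\le\min\{3/4,\,2/K_0\}$. By enlarging $r_0$, and with it $N$, we may assume that $B\beta\le1$.

**Lemma 3.** *Suppose $\lambda\le\gamma\min\{BR,\beta^{-2}\}$. Condition on the value of one fixed entry in each table. Then the laws of the training set given $\sigma=+1$ and given $\sigma=-1$ are within total variation distance $1/2$.*

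*Proof.* The right-hand side of eq. 4 is the convex combination, with weights $\frac12,\frac16,\frac16,\frac16$, of
$$Z,\qquad6\alpha(\bar\psi_++\bar\psi_-),\qquad\frac{12\sigma\alpha}K,\qquad6\alpha\big(\psi_\sigma(c_{\tau_\theta(A)})-\bar\psi_\sigma\big).$$
Each of these is bounded by $1$ in absolute value, so each defines a law of labeled examples. The first two laws involve neither $\sigma$ nor $\theta$. The training set can therefore be simulated from $n$ examples of the third law and $n$ independent examples of the fourth. It suffices to bound the distance by $1/4$ for each of these two samples.

For the third law, the distance is at most $\sqrt{2n}\cdot12\alpha/K=\sqrt\lambda/K$. Since $\beta\ge1/K$, this is at most $\sqrt\gamma<1/4$.

For the fourth law, fix $\sigma$ and compare with the reference law in which $Y$ is a uniform sign independent of $X$. The likelihood ratio of one example is
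$$L_\theta=1+6\alpha Y\big(\psi_\sigma(c_{\tau_\theta(A)})-\bar\psi_\sigma\big).$$
The variables $\psi_\sigma(c_T)$, for $T\in\mathcal T$, are orthogonal and have mean square $8$. Hence, under the reference law,
$$\mathbb E[L_\theta L_{\theta'}]=1+288\alpha^2(\rho-1/K),\qquad\rho=\Pr\nolimits_A[\tau_\theta(A)=\tau_{\theta'}(A)].$$
The $\chi^2$-divergence from the reference of the $n$ examples, averaged over $\theta$, thus satisfies
$$1+\chi^2\le\mathbb E_{\theta,\theta'}\exp\big(\lambda(\rho-1/K)\big),\tag{5}$$
where $\theta,\theta'$ are independent draws from the conditioned prior.

Now $\rho$ is the product, over blocks, of the fraction of entries on which the two tables agree. The total number of agreements can be coupled to be at most $B+V$, with $V\sim\mathrm{Bin}(BR,1/K_0)$. Let $w=\max\{0,\ V/(BR)-1/K_0\}$. By the AM–GM inequality,
$$\rho\le\min\{1,u+w\}^B\le u^B+\beta w+16w^2.$$
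For the last step, note that $1-u\ge1/4$. If $w\le1-u$, the binomial terms of degree at least two in $w$ sum to at most $w^2/(1-u)^2$. If $w>1-u$, then $16w^2\ge1$.

The mean value theorem gives $u^B-1/K\le\beta/R$. Put $\nu=\sqrt{BR}\,w$. Our assumption implies both $\lambda\le\gamma BR$ and $\lambda\le\gamma\sqrt{BR}/\beta$, so
$$\lambda(\rho-1/K)\le\gamma\,(B\beta+\nu+16\nu^2)\le\gamma\,(2+17\nu^2).$$
By Hoeffding's inequality, $\Pr(\nu^2>t)\le e^{-2t}$. Substituting into eq. 5,
$$1+\chi^2\le e^{2\gamma}\cdot\frac2{2-17\gamma}<1+\frac1{16}.$$
For each $\sigma$, the sample is therefore within total variation distance $\frac12\sqrt{\chi^2}\le1/8$ of the reference. The two samples are within $1/4$ of each other. ∎

**Proof of the lower bound in theorem 2.** Let $Q_\theta$ observe the context positions and the data positions $\tau_\theta(A)$. With probability $1/3$ the observed $\mathbb Z_3$-entries sum to zero, and the posterior is then $2\sigma\alpha$. Let $\ell$ be the probability, conditioned on this event, that the learned predictor outputs $-\sigma$. By eq. 1, $\mathrm{Reg}\ge\frac23\alpha\ell=10\epsilon\ell$.

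The test instance reveals one entry of each table, and is otherwise independent of $\sigma$, $\theta$ and the training set. Under the assumption of lemma 3, we thus have $\mathbb E\,\ell\ge1/4$. By eq. 2, the learner fails for some $(\sigma,\theta)$. It follows that
$$n_\epsilon(\mathcal P)>\frac{\gamma\min\{BR,\beta^{-2}\}}{288\,(15\epsilon)^2}.$$
Finally, $BR\ge NrM/(2c_0s)$, and for all sufficiently large $N$,
$$\beta^{-2}\ge\frac{(K_0/2)^{2B-2}}{B^2}\ge\frac{4^{(1-\delta/2)(N-s)}}{B^2}\ge4^{(1-\delta)N}.$$
Together with claims 2 and 3, this proves the theorem. ∎

## D Proof for the Lower Bound on Naive Bayes Predictors

In this construction there is no context. The mechanism instead recognizes informative partial instances through secret checksums.

**The distributions.** Let $\mathcal T$ consist of all nonempty subsets of $[N]$, so that $K=2^N-1$. Put $\alpha=30N\epsilon\le1/4$, and let $J$ be a large integer. The alphabet consists of $\mathbb Z_{J^2}$ and the two flags. Set $\phi=\pm1$ on the respective flags and $\phi=0$ elsewhere.

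For each $T\in\mathcal T$, let $S_T$ be a list of $J$ elements of $\mathbb Z_{J^2}$. Let $\mu_T$ be the law of $x_T$ obtained by picking a uniformly random entry of $S_T$, and then a uniformly random vector in $\mathbb Z_{J^2}^T$ with that sum. The distribution $P_{\sigma,S}$ is a mixture of three parts:

- With weight $\alpha$: $T$ is uniform, $Y=\sigma$, $x_T\sim\mu_T$, and all other positions hold flags equal to $Y$.
- With weight $\alpha$: $T$ is uniform, $Y=-\sigma$, $x_T$ is uniform on $\mathbb Z_{J^2}^T$, and all other positions hold flags equal to $Y$.
- With weight $1-2\alpha$: $X$ is uniform on $\mathbb Z_{J^2}^N$, and $Y$ is independent of it with mean $\sigma\alpha/((1-2\alpha)K)$.

Consider a flag-free $x_m$. Under $\mu_T$, every proper subset of the coordinates is uniform, so the contributions of the first two parts cancel for all $T\supsetneq m$. For $T=m$, the second part cancels against the third. Therefore
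$$f(x_m)=\sigma\alpha\,\mu_m(x_m)/K\quad\text{for }m\ne\emptyset,\tag{6}$$
and $f=\sigma\alpha/K$ for the empty mask. It is thus optimal to predict $\sigma$ when no flag is observed, and to follow the flags otherwise. This is what $h_\sigma$ does.

**The mechanism.** Draw all list entries uniformly and independently. Call $T$ *eligible* for $x$ if $x_T$ is flag-free and its sum appears in $S_T$.

For a fixed flag-free $x$, different sets $T$ are eligible independently, each with probability at most $1/J$. The probability that some flag-free $x$ has at least $3N$ eligible sets is at most $J^{2N}(2^N/J)^{3N}$, which is below $0.01$ for large $J$. Replacing symbols by flags can only remove eligible sets, so the same bound covers all $x\in\Omega^N$.

Outside this bad event, define $Q_S$ by giving probability $1/(3N)$ to each eligible mask, and adding the remaining probability to the full mask. Eligibility of $T$ depends only on $x_T$, so $Q_S$ is MAR on all of $\Omega^N$.

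Let $\ell$ be the probability that the learned predictor outputs $-\sigma$ on $x_T$, for a uniform $T$ and $x_T\sim\mu_T$. Eqs. 1 and 6 give $\mathrm{Reg}\ge\alpha\ell/(3N)=10\epsilon\ell$.

**The sample size.** Let $n\le K^2/(16\alpha^2)$ and draw $\sigma$ uniformly. For large $J$, with probability at least $0.99$ no list index is used twice among the training examples and the test instance. Their joint law is therefore within $0.01$ of an idealized law in which every checksum is fresh and uniform.

In the idealized law, the test instance carries no information on $\sigma$, and the first two parts of the mixture together do not depend on $\sigma$. By convexity, one training example has
$$H^2\le(1-2\alpha)\cdot2\Big(\frac{\alpha}{(1-2\alpha)K}\Big)^2\le\frac{4\alpha^2}{K^2}.$$
The two idealized training sets are thus within total variation distance $1/2$, and so $\mathbb E\,\ell\ge1/4-0.01$.

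By eq. 2, with probability greater than $0.14$ the lists avoid the bad event and $\ell>1/10$. The learner therefore fails for some fixed $(\sigma,S)$. For the class $\mathcal P$ of all $P_{\sigma,S}$, we conclude that
$$n_\epsilon(\mathcal P)>\frac{(2^N-1)^2}{16\,(30N\epsilon)^2},$$
which proves theorem 3. ∎
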